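\documentclass[preprint]{elsarticle}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.4in]{geometry}

\newcommand{\mA}{\mathfrak{A}}
\newcommand{\mB}{\mathfrak{B}}
\newcommand{\mC}{\mathfrak{C}}
\newcommand{\mP}{\mathfrak{P}}
\newcommand{\mT}{\mathfrak{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ESO}{\mathrm{ESO}}
\newcommand{\Ack}{\ESO(\exists^*\forall\exists^*)}
\newcommand{\Name}{\mathrm{name}}
\newcommand{\Level}{\mathrm{level}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Expressive Power of the Existential Second-Order Ackermann Fragment over Classes of Bounded Tree Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

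\begin{abstract}
We prove that over countable structures whose Gaifman graphs come from a class of bounded tree rank, every existential second-order sentence with first-order prefix $\exists^*\forall\exists^*$ is equivalent to a monadic one with the same first-order prefix. For a class of finite graphs closed under topological minors, we show that all these sentences can be translated into monadic second-order logic if and only if the class omits a tree.
\end{abstract}

\maketitle

\section{Introduction}

Quantifier prefixes were first studied in order to locate the boundary of decidability in first-order logic \cite{bgg}, and they have since proved to be just as informative about expressive power. A central case is the Ackermann fragment $[\exists^*\forall\exists^*]_=$, which consists of the relational prenex sentences with equality and one universal quantifier. Its satisfiability problem is \textsc{NExpTime}-complete \cite{kv}. Jaakkola \cite{jaakkola} showed that the complexity drops to \textsc{ExpTime} when there is only one leading existential quantifier. He traced the difference to the fact that two such quantifiers name a pair on which all the other elements can accumulate constraints. He also drew attention to Shelah's decidable extension by one unary function \cite{shelah}. There, constraints can accumulate at every element that has many preimages.

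We ask what accumulated constraints can express about a structure that is given in advance. Let $\Ack$ be the set of sentences $\exists\sigma\,\varphi$, where $\sigma$ is a list of relation symbols of arbitrary arities and $\varphi$ is an Ackermann sentence. Eiter, Gottlob and Gurevich \cite{egg} proved that over finite words with successor these sentences define only regular languages, so that they can be translated into monadic second-order logic (MSO). What happens over infinite words, trees and other restricted classes of structures was left open \cite{egg,egs}. For the complexity of the same prefix classes over unrestricted graphs, see \cite{gks,tantau}.

We show that the theorem of \cite{egg} needs neither finiteness, nor bounded degree, nor bounded treewidth. The relevant parameter is the tree rank of Gajarsk\'y, Pilipczuk, Soko{\l}owski, Stamoulis and Toru\'nczyk \cite{treerank}. Let $T_{d,k}$ be the rooted tree in which all leaves are at distance $d$ from the root and all other vertices have $k$ children. An \emph{$r$-subdivision} of a graph is obtained by replacing its edges with internally disjoint paths of lengths between $1$ and $r$. A class $\cC$ of graphs has \emph{bounded tree rank} if there is $d$ such that for every $r$ there is $k$ for which no graph in $\cC$ has an $r$-subdivision of $T_{d,k}$ as a subgraph. Examples are the classes of bounded degree, the classes of bounded pathwidth and, more generally, the classes that exclude a tree as a topological minor. A structure is \emph{over} $\cC$ if its Gaifman graph belongs to $\cC$. Our main theorem reads as follows.

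\begin{theorem}\label{thm:main}
Let $\cC$ be a class of finite or countably infinite graphs which has bounded tree rank. On structures over $\cC$, every sentence $\exists\sigma\,\varphi$ of $\Ack$ is equivalent to a sentence $\exists P_1\dots\exists P_m\,\varphi'$, where the $P_i$ are unary and $\varphi'$ has the same quantifier prefix as $\varphi$.
\end{theorem}

Deep trees are a real obstruction, even when they are finite and siblings are not ordered.

\begin{theorem}\label{thm:lower}
Let $\cC$ be closed under subgraphs, and suppose that for some $r$ it contains an $r$-subdivision of every finite tree. Then some sentence of $\ESO(\forall\exists^*)$, whose input vocabulary has one binary and finitely many unary symbols, is not equivalent to any MSO sentence on the finite structures over $\cC$. If $\cC$ contains all finite trees, then some such sentence defines an \textsc{NP}-hard property of these structures.
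\end{theorem}

We say that $\Ack$ \emph{collapses} on $\cC$ if each of its sentences, in any relational input vocabulary, is equivalent to an MSO sentence on the structures over $\cC$. The two theorems decide exactly when this happens for three standard kinds of classes.

\begin{corollary}\label{cor:dichotomy}
Let $\cC$ be a class of finite graphs.
\begin{enumerate}
\item If $\cC$ is closed under topological minors, then $\Ack$ collapses on $\cC$ if and only if some finite tree is not in $\cC$.
\item If $\cC$ is closed under minors, then $\Ack$ collapses on $\cC$ if and only if $\cC$ has bounded pathwidth.
\item If $\cC$ is defined by finitely many forbidden subgraphs, then $\Ack$ collapses on $\cC$ if and only if one of them is a forest with at most one vertex of degree greater than two in each component.
\end{enumerate}
\end{corollary}

In Section~\ref{sec:consequences} we also extend the collapse to first-order interpretations in finite graphs of bounded tree rank, which may be dense, and we determine the languages of infinite words that $\Ack$ defines using the successor relation.

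For Theorem~\ref{thm:main} we assign to each element a small structure containing its witnesses, and we make these structures minimal. An exchange argument shows that they can differ in many ways near one element only if many other witnesses land nearby. This yields a system of inequalities whose solutions are bounded, and from the bound we obtain a finite colouring that determines the quantified relations. The counting step of the exchange argument is the one behind representative families \cite{monien} and skew set-pair inequalities \cite{frankl}. Hypergraph transversals play a related role in \cite{egg}.

\section{Preliminaries}

Vocabularies are finite and consist of relation symbols of positive arity, except where a unary function is mentioned explicitly. Equality is always available. All structures and graphs are finite or countably infinite. We write $A,B,C$ for the domains of $\mA,\mB,\mC$. Two distinct elements are adjacent in the \emph{Gaifman graph} of a structure if they occur together in a tuple of one of its relations. The input vocabulary is called $\tau$ and the quantified vocabulary $\sigma$.

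An expansion $\mB$ of a $\tau$-structure $\mA$ to $\tau\cup\sigma$ is \emph{$N$-coloured} if there is a map $\chi:A\to\{1,\dots,N\}$ such that, for every $R\in\sigma$, membership of a tuple $\bar a$ in $R^{\mB}$ depends only on the tuple of colours $\chi(\bar a)$.

\begin{lemma}\label{lem:monadic}
Given $N$ and a prenex sentence $\varphi$ over $\tau\cup\sigma$, one can compute a sentence $\varphi'$ with the same prefix, over $\tau$ and new unary symbols $\bar P$, with the following properties. The sentence $\exists\bar P\,\varphi'$ implies $\exists\sigma\,\varphi$, and it holds in every structure that has an $N$-coloured expansion satisfying $\varphi$.
\end{lemma}
\begin{proof}
Choose $m$ and a $\sigma$-structure $\mC$ with domain $\{0,1\}^m$ into which every $\sigma$-structure of size $N$ embeds. The predicates $P_1,\dots,P_m$ assign a member of $C$ to each element. Replace each atom $R(\bar v)$, $R\in\sigma$, by a quantifier-free formula saying that the members of $C$ assigned to $\bar v$ form a tuple of $R^{\mC}$. These formulas define relations satisfying $\varphi$ whenever $\varphi'$ holds, and every $N$-coloured expansion can be defined in this way.
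\end{proof}

We use tree rank only through the next lemma. It is a variant of the decompositions in \cite{treerank}, phrased in terms of the weak reachability of Kierstead and Yang \cite{ky}. For a map $\ell$ from the vertices of a graph $G$ to positive integers, we call $\ell(v)$ the \emph{layer} of $v$ and write $G_{\le i}$ for the subgraph induced by the layers $1,\dots,i$.

\begin{lemma}\label{lem:layers}
Suppose that $G$ contains no $r$-subdivision of $T_{d,k}$, and let $m=r|T_{d,k}|$. Then $G$ can be divided into layers $1,\dots,d$ so that, for every vertex $v$, there are at most $dm^r$ vertices $u$ which are joined to $v$ by a path of length at most $r$ in $G_{\le\ell(u)}$.
\end{lemma}
\begin{proof}
Let $V_1$ be the set of all vertices. Let $V_{i+1}$ consist of the vertices $v$ from which there are $m$ paths to $V_i$, of lengths between $1$ and $r$, that pairwise share only $v$. By induction $V_{i+1}\subseteq V_i$. Starting from a vertex of $V_{d+1}$, we could build an $r$-subdivision of $T_{d,k}$ one edge at a time, placing the nodes of depth $s$ in $V_{d+1-s}$. Indeed, fewer than $m$ vertices other than the current node have been used at any moment, so one of its $m$ paths avoids them. Hence $V_{d+1}=\emptyset$. Put $\ell(v)=\max\{i\mid v\in V_i\}$.

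Fix $v$ and $i\ge\ell(v)$. In a breadth-first search tree of $G_{\le i}$ rooted at $v$, keep only the paths of length at most $r$ from $v$ to layer $i$. A vertex with $m$ children in the remaining tree would belong to $V_{i+1}$, which is impossible. So this tree has at most $\sum_{s\le r}(m-1)^s\le m^r$ vertices. Summing over $i$ gives the bound.
\end{proof}

\section{Proof of the upper bound}

By Lemma~\ref{lem:monadic}, Theorem~\ref{thm:main} follows from the statement below. It is essential that $r$ does not depend on $k$.

\begin{theorem}\label{thm:colours}
For all $n,d\ge1$ there is $r$ such that, for every $k\ge1$ and every Ackermann sentence $\varphi$ over $\tau\cup\sigma$ with fewer than $n$ variables, there is $N$ with the following property. If $\mA\models\exists\sigma\,\varphi$ and the Gaifman graph of $\mA$ contains no $r$-subdivision of $T_{d,k}$, then $\mA$ has an $N$-coloured expansion satisfying $\varphi$. The numbers $r$ and $N$ are computable from the data on which they depend.
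\end{theorem}

Let $\varphi=\exists\bar z\,\forall x\,\exists\bar y\,\psi$. We take $r=nt^*$, where $t^*$ is specified below. Fix $\mA$ as in the theorem, an expansion $\mB\models\varphi$, values for $\bar z$, and layers as in Lemma~\ref{lem:layers}.

It is convenient to make the Gaifman graph connected. We add to $\mA$ and $\mB$ a new element $*$ in layer $d+1$. We add to $\tau$ a binary relation joining $*$ to every other element, and singleton unary relations naming $*$ and the values of $\bar z$. Let $G$ be the Gaifman graph of the extended structure $\mA$. Define
\[
B_t(u):=\{b\mid b\text{ is at distance at most }tn\text{ from }u\text{ in }G_{\le\ell(u)}\},
\qquad
W_t(b):=\{u\mid b\in B_t(u)\}.
\]
We will use the following facts, often without comment. The number $c$ is one more than the bound in Lemma~\ref{lem:layers}.
\begin{itemize}
\item If $u\in B_t(g)$, then $B_s(u)\subseteq B_{s+t}(g)$.
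\item If $\ell(u)\le\ell(g)$ and $B_s(u)$ meets $B_t(g)$, then $u\in B_{s+t}(g)$.
\item If $t\le t^*$, then $|W_t(b)|\le c$ for all $b$. In particular, $B_t(g)$ has at most $c$ elements of layer $\ell(g)$, since these belong to $W_t(g)$.
\end{itemize}

Every radius and every exponent in the proof will be determined by $n$ and $d$, without reference to $c$. We let $t^*$ be the largest radius that is used. The constants hidden in $O(\cdot)$ may depend on $c$, $n$, $d$, $\varphi$ and the vocabularies, and they are computable from these. In Lemma~\ref{lem:load} both kinds of numbers also depend on a parameter $\gamma$, which will in the end be fixed as a function of $d$.

We may assume that $A\subseteq\mathbb N$. The \emph{weight} of a finite set $X\subseteq A$ is $\sum_{b\in X}2^b$, so distinct sets have distinct weights. For each $a\ne *$, choose values for $\bar y$ that satisfy $\psi$ in $\mB$ when $x=a$. Let $\mC^0_a$ be the substructure of $\mB$ induced by these values, the values of $\bar z$, and $a$ and $*$. It has at most $n$ elements.

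\begin{definition}
A \emph{witness} for $a$ is a $(\tau\cup\sigma)$-structure $\mC$ such that
\begin{enumerate}
\item the $\tau$-reduct of $\mC$ is an induced substructure of $\mA$,
\item there is an isomorphism from $\mC_a^0$ to $\mC$ that fixes $a$,
\item the weight of $C$ is at most the weight of $C_a^0$.
\end{enumerate}
A \emph{system} for $P\subseteq A\setminus\{*\}$ is a family $(\mC_a)_{a\in P}$, where $\mC_a$ is a witness for $a$ and any two members induce the same structure on the intersection of their domains.
\end{definition}

The isomorphism in the second condition necessarily fixes the named elements. Each element has finitely many witnesses, and the structures $\mC_a^0$ form a system. Until the end of Lemma~\ref{lem:bounded}, we fix a finite set $P$ and a system for $P$ of minimum total weight.

For $a\in P$ and $0\le i\le d+1$, let the \emph{interior} $I_i(a)$ be the set of elements that are joined to $a$ by a path in $G_{\le i}$ lying inside $C_a$. It is empty if $\ell(a)>i$. The \emph{exterior} is $E_i(a):=C_a\setminus I_i(a)$. Because $*\in C_a$, we have
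\[\emptyset=I_0(a)\subseteq I_1(a)\subseteq\dots\subseteq I_{d+1}(a)=C_a.\]
For $u\in A$ put
\[
\cE(u):=\{E_{\ell(u)-1}(a)\mid a\in P\cap B_2(u)\},\qquad \nu(u):=|\cE(u)|,
\]
\[
U(u):=\bigcup\cE(u),\qquad Z(u):=U(u)\cap B_1(u).
\]
Note that $|U(u)|\le n\nu(u)$, and that $\nu(u)=0$ for all but finitely many $u$. The main work is to show that $\nu(u)=O(1)$.

Let $X$ be a nonempty subset of $C_a$, and let $i$ be least such that $X$ meets $I_i(a)$. Since $I_i(a)\ne I_{i-1}(a)$, the set $I_i(a)$ has an element $v$ of layer exactly $i$. We call $v$ an \emph{anchor} of $X$ in $\mC_a$. As $I_i(a)$ is connected and has at most $n$ elements,
\begin{equation}\label{eq:anchor}
I_i(a)\subseteq B_1(v)\qquad\text{and}\qquad X\subseteq E_{i-1}(a)\in\cE(v).
\end{equation}
In particular, $b\in Z(v)$ whenever $v$ is an anchor of $\{b\}$.

We call two elements \emph{linked} if they are adjacent in $G$ or belong to a common member of the system. Minimality of the system is used only in the next lemma.

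\begin{lemma}\label{lem:exchange}
Let $a,a'\in P$ and $i\ge\ell(a)$, and suppose that $E_i(a')$ has smaller weight than $E_i(a)$. Let $h$ be an isomorphism from $\mC_a{\restriction}E_i(a)$ to $\mC_{a'}{\restriction}E_i(a')$ which fixes every element that has a neighbour in $I_i(a)$. Then there is $y\in E_i(a)$ such that $h(y)\ne y$ and $h(y)$ is linked to an element of $I_i(a)$.
\end{lemma}
\begin{proof}
Suppose not. Then $h(y)\ne y$ implies $h(y)\notin C_a$, because all elements of $C_a$ are linked to $a\in I_i(a)$. Hence $h$ remains injective when we extend it by the identity on $I_i(a)$. Let $\mC$ be the isomorphic image of $\mC_a$ under this map. Every tuple $\bar b$ from $C_a$ is of one of three kinds.
\begin{enumerate}
\item No entry of $\bar b$ is moved. Then $\mC$ agrees with $\mC_a$ on $h(\bar b)$.
\item All entries lie in $E_i(a)$. Then $\mC$ agrees with $\mC_{a'}$ on $h(\bar b)$.
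\item Some entry $b$ lies in $I_i(a)$ and some entry $y$ is moved. Then $b$ is adjacent neither to $y$ nor to $h(y)$, so neither $\bar b$ nor $h(\bar b)$ belongs to a relation of $\mA$. Moreover, $h(\bar b)$ does not lie in any member of the system.
\end{enumerate}
In each case $\mC$ agrees on $h(\bar b)$ with $\mA$ and with every member of the system containing this tuple. Replacing $\mC_a$ by $\mC$ therefore gives a system of smaller weight, a contradiction.
\end{proof}

Next we describe the links that can block an exchange. Let $K\ge1$ be a real parameter. No hidden constant will depend on it. An element $v$ is \emph{heavy} if $\nu(v)>K$ and \emph{light} otherwise. Let $e(b)$ be the number of pairs $(v,E)$ such that $v$ is heavy and $b\in E\in\cE(v)$. Define
\begin{align*}
X(u):={}&W_2(u)\cup U(u)\cup\bigcup\{U(v)\mid v\in W_2(u)\text{ is light}\}\\
&\cup\bigcup\{E\mid E\in\cE(v)\text{ for a heavy }v,\text{ and }E\text{ meets }B_1(u)\},\\
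Y(y):={}&W_2(y)\cup\bigcup\{W_1(b)\mid b\in U(v)\text{ for a light }v\in W_1(y)\}.
\end{align*}
Directly from the definitions,
\begin{equation}\label{eq:sizes}
|X(u)|=O\Big(K+\nu(u)+\sum_{b\in B_1(u)}e(b)\Big)\qquad\text{and}\qquad |Y(y)|=O(K).
\end{equation}

\begin{lemma}\label{lem:links}
If $y$ is linked to an element $b\in B_1(u)$, then $y\in X(u)$ or $u\in Y(y)$.
\end{lemma}
\begin{proof}
Let $i=\ell(u)$. If $y$ and $b$ are adjacent, then $u\in W_2(y)$ when $\ell(y)\le i$, and $y\in W_2(u)$ otherwise. So assume that $b,y\in C_a$.

If $b\in I_i(a)$, then $I_i(a)\subseteq B_2(u)$, and in particular $a\in B_2(u)$. Hence either $y\in I_i(a)$ and $u\in W_2(y)$, or $y\in E_{i-1}(a)\subseteq U(u)$.

If $b\notin I_i(a)$, let $v$ be an anchor of $\{b,y\}$ in $\mC_a$. By \eqref{eq:anchor}, some member of $\cE(v)$ contains both $b$ and $y$. This gives $y\in X(u)$ if $v$ is heavy. Suppose that $v$ is light. If $y\in I_{\ell(v)}(a)$, then $v\in W_1(y)$, $b\in U(v)$ and $u\in W_1(b)$, so $u\in Y(y)$. Otherwise $b\in I_{\ell(v)}(a)$. Then $\ell(v)>i$ and $b\in B_1(u)\cap B_1(v)$, so $v\in W_2(u)$ and $y\in U(v)\subseteq X(u)$.
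\end{proof}

\begin{lemma}\label{lem:local}
There are $p,t\ge1$, depending only on $n$ and $d$, such that every $g\in A$ satisfies
\[
\nu(g)=O\Big(K^p+\sum_{b\in B_t(g)}\min\{K^{-2}e(b),\,K^p\}\Big).
\]
\end{lemma}
\begin{proof}
We find $p$ and $t$ that work for the layers $1,\dots,j$ by induction on $j$, starting with $p=t=1$ for $j=0$. The bound only becomes weaker when $p$ and $t$ grow. So assume that $p$ and $t$ work below layer $j$, and let $\ell(g)=j$. For $u$ of layer less than $j$, put
\[s(u):=\sum_{b\in B_t(u)}\min\{K^{-2}e(b),\,K^p\}.\]
Call $u$ \emph{good} if $s(u)<K^p$ and \emph{bad} otherwise. A bad $u$ has $\nu(u)=O(s(u))$. A good $u$ has $\nu(u)=O(K^p)$ and $\sum_{b\in B_1(u)}e(b)<K^{p+2}$. By \eqref{eq:sizes}, there is an integer $D=O(K^{p+2})$ that bounds $|X(u)|$ for all good $u$ and $|Y(y)|$ for all $y$.

For each $E\in\cE(g)$ fix $a\in P\cap B_2(g)$ with $E=E_{j-1}(a)$. At most $c$ of the sets $E$ have $\ell(a)=j$, and we set these aside. For each of the others, choose an element $u$ of maximum layer in $I_{j-1}(a)$ and call it the \emph{owner} of $E$. Then $I_{j-1}(a)\subseteq B_1(u)$ and $u\in B_3(g)$. Since $E\subseteq E_{\ell(u)-1}(a)\in\cE(u)$, the element $u$ owns at most $2^n\nu(u)$ sets. Every element lies in at most $c$ of the sets $B_t(u)$, so the number of sets with a bad owner is
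\begin{equation}\label{eq:bad}
O\Big(\sum_{b\in B_{t+3}(g)}\min\{K^{-2}e(b),\,K^p\}\Big).
\end{equation}

We now bound the number of good owners. For each of them, select one set $E=E_{j-1}(a)$ that it owns and list $E$ as a tuple without repetitions. An entry with a neighbour in $I_{j-1}(a)$ has layer at least $j$ and belongs to $W_3(g)$. Classify the tuples by their isomorphism type in $\mC_a$, by the positions of these special entries, and by the values of these entries. There are $O(1)$ classes.

Let $\bar y_1,\dots,\bar y_m$ be the tuples of one class in order of increasing weight, and let $u_1,\dots,u_m$ be their owners, which are distinct. By Lemmas~\ref{lem:exchange} and~\ref{lem:links}, for all $\kappa<\lambda$ there is a position $q$ such that
\[
y_{\kappa,q}\ne y_{\lambda,q},\qquad\text{and}\qquad y_{\kappa,q}\in X(u_\lambda)\ \text{ or }\ u_\lambda\in Y(y_{\kappa,q}).
\]
Go through the indices in increasing order. Whenever an index $\kappa$ has not been discarded, keep it and discard the at most $nD$ later indices $\lambda$ for which $u_\lambda\in Y(y_{\kappa,q})$ for some $q$. We keep at least $m/(nD+1)$ indices, and for any two of them the alternative $y_{\kappa,q}\in X(u_\lambda)$ holds.

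We claim that a family of kept tuples which all agree outside a given set of $w$ positions has at most $(nD+1)^w$ members. This is clear for $w=0$. For $w>0$, let $\lambda$ be the last index in the family. Every other member has an entry from $X(u_\lambda)$ in one of the $w$ positions. So the other members are covered by at most $nD$ families, each of which agrees on one more position. The claim follows, as $1+nD(nD+1)^{w-1}\le(nD+1)^w$.

Thus $m\le(nD+1)^{n+1}$, and the number of sets with a good owner is $O(K^pD^{n+1})$. Together with \eqref{eq:bad}, this proves the bound for $g$ with exponent $p+(p+2)(n+1)$ and radius $t+3$.
\end{proof}

The pairs counted by $e(b)$ can come from far away, but only if $b$ is used from a higher layer. To record such uses, for $X\subseteq A$ let
\[L_j(X):=\sum_{v:\ \ell(v)>j}|Z(v)\cap X|.\]

\begin{lemma}\label{lem:inequality}
There are $p,t\ge1$, depending only on $n$ and $d$, such that for every $K\ge1$, every $j$ and every $g$ of layer $j$,
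\[
\nu(g)=O\Big(K^p\big(1+L_j(B_t(g))\big)+K^{-2}\sum_{v\in B_t(g),\ \nu(v)>K}\nu(v)\Big).
\]
\end{lemma}
\begin{proof}
Take $p$ and $t$ from Lemma~\ref{lem:local}. The elements $b\in B_t(g)$ with $L_j(\{b\})>0$ contribute at most $K^pL_j(B_t(g))$ to the sum in that lemma.

Let $b\in B_t(g)$ satisfy $L_j(\{b\})=0$, and let $(v,E)$ be counted by $e(b)$. Write $E=E_{\ell(v)-1}(a)$ with $a\in P\cap B_2(v)$. An anchor of $\{b\}$ in $\mC_a$ has layer at most $j$, so $b\in I_j(a)$ and $a\in B_{t+1}(g)$. Since $b\notin I_{\ell(v)-1}(a)$, we have $\ell(v)\le j$, and hence $v\in B_{t+3}(g)$. Each pair $(v,E)$ is counted for at most $n$ elements $b$. The assertion follows with radius $t+3$.
\end{proof}

We now eliminate the last term of this inequality. Let $M$ be the maximum of $1$ and all the numbers $\nu(u)$. We will take $K$ to be a small power of $M$. Then the number of iterations needed to make the last term negligible does not depend on $c$.

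\begin{lemma}\label{lem:load}
For every $j\le d+1$ and rational $\gamma>0$ there is a radius $\rho$, depending only on $n,d,j$ and $\gamma$, such that every $g$ of layer $j$ satisfies
\[\nu(g)=O\big(M^\gamma(1+L_j(B_\rho(g)))\big).\]
\end{lemma}
\begin{proof}
We use induction on $j$. We may assume that $M$ exceeds any given constant, since otherwise the claim is trivial. Take $p$ and $t$ from Lemma~\ref{lem:inequality} and put
\[\beta:=\frac{\gamma}{2dp},\qquad K:=M^{2d\beta},\]
so that $K^p=M^\gamma$. Let $s$ be a radius that works for all layers $i<j$ with $\beta$ in place of $\gamma$. For $1\le i\le j$, put $t_i:=t+(i-1)(s+1)$ and $K_i:=M^{2\beta(j-i)}\le K$. Fix $g$ of layer $j$ and define
\[
H_i:=\sum_{\substack{u\in B_{t_i}(g),\ \ell(u)=i\\ \nu(u)>K_i}}\nu(u)\quad(i<j),
\qquad\qquad
\Lambda:=L_{j-1}(B_{t_j}(g)).
\]

Consider an element $u$ counted in $H_i$. By the induction hypothesis,
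\[\nu(u)=O\Big(M^\beta\Big(1+\sum_{v:\ \ell(v)>i}|Z(v)\cap B_s(u)|\Big)\Big).\]
The sum has at most $c$ nonzero terms, because the corresponding $v$ lie in $W_{s+1}(u)$. Call such a $v$ \emph{small} if $\ell(v)<j$ and $\nu(v)\le K_{\ell(v)}$. The small $v$ and the summand $1$ together contribute $O(M^\beta K_{i+1})=O(M^{-\beta}K_i)$ to the bound. As $M$ is large, this is at most $K_i/2<\nu(u)/2$. We can therefore omit these terms at the cost of a factor $2$.

Now sum over $u$. The sets $B_s(u)$ are contained in $B_{t_i+s}(g)$ and cover each element at most $c$ times. The terms with $\ell(v)\ge j$ thus add up to at most $c\Lambda$. Every other $v$ that still contributes lies in $B_{t_{i+1}}(g)$ and is not small, so it is counted in $H_{\ell(v)}$. Therefore
\[H_i=O\big(M^\beta(H_{i+1}+\dots+H_{j-1}+\Lambda)\big).\]
By downward induction on $i$, we get $H_i=O(M^{\beta(j-i)}\Lambda)=O(K\Lambda)$.

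Put $t':=t_j+1$, and let $g'$ maximize $\nu$ among the at most $c$ elements of layer $j$ in $B_{t'}(g)$. Then $\Lambda\le L_j(B_{t'}(g))+cn\,\nu(g')$. The last sum in Lemma~\ref{lem:inequality} is at most $H_1+\dots+H_{j-1}+c\,\nu(g')$. That lemma now gives
\[\nu(g)=O\big(K^p(1+L_j(B_{t'}(g)))+K^{-1}\nu(g')\big).\]
The same estimate applies to $g'$. Using it $q:=\lceil1/(2d\beta)\rceil$ times in succession, we obtain
\[\nu(g)=O\big(K^p(1+L_j(B_{qt'}(g)))+K^{-q}M\big).\]
Since $K^{-q}M\le1$, we can take $\rho=qt'$.
\end{proof}

\begin{lemma}\label{lem:bounded}
$M=O(1)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:load} with $\gamma=1/(2d+2)$. Let $M_j$ be the maximum of $1$ and the numbers $\nu(v)$ with $\ell(v)\ge j$, so that $M_1=M$ and $M_{d+2}=1$. If $\ell(g)=j$, then every $v$ contributing to $L_j(B_\rho(g))$ lies in $W_{\rho+1}(g)$, and so $L_j(B_\rho(g))\le cnM_{j+1}$. Hence $M_j=O(M^\gamma M_{j+1})$ for all $j\le d+1$. It follows that $M=O(M^{1/2})$.
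\end{proof}

It remains to turn this bound into a colouring. The idea of this last step is familiar from oriented colourings of sparse graphs \cite{raspaud}.

\begin{proof}[Proof of Theorem~\ref{thm:colours}]
By Lemma~\ref{lem:bounded} there is a constant $M_0$ such that every finite $P$ has a system in which $\nu(u)\le M_0$ for all $u$. This property passes to subsystems, and a violation of it involves only finitely many witnesses. Each element has finitely many witnesses, so K\H{o}nig's lemma yields a system for all of $A\setminus\{*\}$ with the same property. From now on our notation refers to this system. Note that \eqref{eq:anchor} uses neither finiteness nor minimality.

The sets $S_t(b):=\bigcup\{Z(v)\mid v\in W_t(b)\}$ have size $O(1)$ for $t\le3$. They have two further properties.
\begin{enumerate}
\item[(a)] Every nonempty $X\subseteq C_a$ has an element $b$ with $X\subseteq S_1(b)$.
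\item[(b)] If $y,y'\in S_1(b)$, then $y'\in S_3(y)$ or $y\in S_3(y')$.
\end{enumerate}
For (a), take $b\in X\cap I_i(a)$ with $i$ least possible. If $y\in X$ and $v$ is an anchor of $\{y\}$ in $\mC_a$, then $\ell(v)\ge i$, so $b\in B_1(v)$ and $y\in Z(v)$. For (b), let $y\in Z(v)$ and $y'\in Z(v')$ with $v,v'\in W_1(b)$, and assume that $\ell(v)\le\ell(v')$. Then $y\in B_1(v)\subseteq B_3(v')$, so $y'\in S_3(y)$.

Draw an arc from $b$ to every element other than $b$ in the set
\[S_3(b)\cup\bigcup\{S_1(y)\mid y\in S_1(b)\}.\]
The out-degrees are bounded by a constant $\Delta$, so every nonempty finite subgraph has a vertex of degree at most $2\Delta$. By greedy colouring and compactness, there is a proper colouring $\chi_0$ with $2\Delta+1$ colours. By (b), it is injective on each set $S_1(b)$.

For $R\in\sigma$, call a tuple \emph{$R$-positive} if it belongs to $R$ in some member of the system. Let the colour $\chi(b)$ consist of $\chi_0(b)$ together with, for each $R\in\sigma$, the set of all $\chi_0(\bar y)$ such that $\bar y$ is an $R$-positive tuple from $S_1(b)$. The number $N$ of possible colours is $O(1)$. Interpret each $R\in\sigma$ as the set of tuples that have the same $\chi$-colours as some $R$-positive tuple. This gives an $N$-coloured expansion of $\mA$.

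We check that each $\mC_a$ is an induced substructure of this expansion. Suppose that $\bar b$ is $R$-positive, that $\bar b'$ is a tuple from $C_a$, and that $\chi(\bar b)=\chi(\bar b')$. By (a), all entries of $\bar b$ lie in $S_1(b_i)$ for some $i$. Since $\chi(b_i)=\chi(b_i')$, there is an $R$-positive tuple $\bar y$ from $S_1(b_i')$ with $\chi_0(\bar y)=\chi_0(\bar b')$. Fix a position $j$ and apply (a) to $\{b_i',b_j'\}$. If $b_j'\in S_1(b_i')$, then $y_j=b_j'$ by injectivity. If $b_i'\in S_1(b_j')$, then again $y_j=b_j'$, since otherwise there would be an arc from $b_j'$ to $y_j$. So $\bar b'$ is $R$-positive. As the members of the system agree with each other, $\bar b'\in R^{\mC_a}$.

Finally, remove $*$ and the symbols that were added to $\tau$. The values of $\bar z$ are the same in all witnesses, and $\mC_a$ supplies values for the remaining existential variables when $x=a$. Hence the resulting expansion satisfies $\varphi$.
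\end{proof}

The exponent in Lemma~\ref{lem:local} grows with every layer, and this is where the proof breaks down on trees of unbounded height. The next section shows that some growth is unavoidable: the number of behaviours that a sentence can force to be different may be squared at each level of a tree.

\section{Proof of the lower bound}

We first work with finite rooted trees equipped with unary labels and the parent function $f$, which fixes the root. The function will be eliminated at the end. Recall that a conjunction of $\forall\exists^*$-sentences is equivalent to a $\forall\exists^*$-sentence.

For $h\ge0$, let $\mP_h$ be the structure whose domain $P_h$ is the power set of $\{1,\dots,2^h\}$ and whose relations are $\subseteq$ and $\prec$. Here $a\prec a'$ means that $a=\{i\}$ and $a'=\{j\}$ for some $i<j$. For $a\ne\emptyset$ put $a^+:=\{\max a\}$ and $a^-:=a\setminus a^+$. Put also $\emptyset^+=\emptyset^-=\emptyset$ and $\max\emptyset=0$. When $h\ge1$, we identify $a\in P_h$ with the pair $(a^1,a^2)\in P_{h-1}^2$ for which
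\[a=a^1\cup\{2^{h-1}+i\mid i\in a^2\}.\]
Under this identification the relations of $\mP_h$ are first-order definable in $\mP_{h-1}$, by formulas that do not depend on $h$. Hence so are the empty set, the singletons and the two operations just introduced.

Let $m\ge2$ be a constant to be chosen later. We define trees $\mT_h$ by recursion. The root $v$ of $\mT_h$ has one child for every tuple $\bar\alpha\in P_h^m$. These children are the \emph{agents} of $v$, and $\bar\alpha$ is the \emph{address} of the agent. The agent with address $(a,\dots,a)$ is called a \emph{cell} and is denoted by $v[a]$. There are labels for agents and for cells, and $v[\emptyset]$ has the label $\mathrm{Empty}$.
\begin{itemize}
\item If $h=0$, the agents are leaves. Each has one of $2^m$ further labels, which gives its address.
\item If $h\ge1$, then $v$ has $2^h$ additional children, which are leaves labelled as \emph{tokens}. Each agent $w$ is the root of a copy of $\mT_{h-1}$. Its address $\bar\alpha$ is recorded by giving its own cells $w[\alpha_j^1]$ and $w[\alpha_j^2]$ the labels $M_j^1$ and $M_j^2$, for $j=1,\dots,m$.
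\end{itemize}
We call the roots of all the copies of $\mT_0,\dots,\mT_h$ in this construction \emph{hubs}.

The quantified relations include binary relations $\sqsubseteq,\lhd,A_1,\dots,A_m$. In an expansion, the root $v$ of a copy of $\mT_h$ is \emph{sound} if
\begin{enumerate}
\item the map $a\mapsto v[a]$ is an isomorphism from $\mP_h$ to the cells of $v$ with $\sqsubseteq$ and $\lhd$,
\item for every agent $w$ of $v$ with address $\bar\alpha$, the atom $A_j(w,v[a])$ holds exactly when $a=\alpha_j$.
\end{enumerate}

A sound hub has the use of $m$ universal quantifiers, because its agents can stand in for tuples of cells. More precisely, a \emph{rule} is a statement about a hub $v$ of the form
\[\text{for all cells }b_1,\dots,b_m\text{ of }v\text{ there are }\bar y\text{ such that }\theta(v,\bar b,\bar y),\]
where $\theta$ is quantifier-free. Its \emph{implementation} is the sentence
\[
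\forall x\Big(\mathrm{Agent}(x)\to\exists\bar b\,\exists\bar y\Big(\theta(f(x),\bar b,\bar y)\wedge\bigwedge_{j\le m}\big(\mathrm{Cell}(b_j)\wedge f(b_j)=f(x)\wedge A_j(x,b_j)\big)\Big)\Big).
\]
If $v$ is sound, the rule holds at $v$ if and only if all agents of $v$ satisfy the formula following $\forall x$.

A rule may also refer to any first-order formula $\xi$ evaluated in the structure formed by the cells of $v$ with $\sqsubseteq$, $\lhd$ and the labels, provided that $\xi$ has at most $m$ variables. This is done as in Scott's normal form. We introduce a quantified relation $R_\eta(v,\bar b)$ for each subformula $\eta(\bar b)$ of $\xi$. The atomic and Boolean cases are rules without existential variables. For $\eta=\exists b'\,\eta'$ we use one rule saying that $R_{\eta'}(v,\bar b,b')$ implies $R_\eta(v,\bar b)$, and one saying that $R_\eta(v,\bar b)$ implies $R_{\eta'}(v,\bar b,b')$ for some cell $b'$ of $v$. At a sound hub these auxiliary rules force each $R_\eta$ to have its intended meaning.

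We now list the rules by which sound agents make their parent sound. They concern a hub $w$ and are conditional on $w$ being an agent. Write $v=f(w)$. The variables $a,a'$ stand for pairs of cells of $w$, read as sets by the identification above. The component $\alpha_j$ of the address of $w$ is the pair defined by $M_j^1$ and $M_j^2$. The variables $q,q'$ range over the tokens of $v$, and $b,b'$ over the cells of $v$. We use new quantified relations $S,<,L,D,J$ and the abbreviations
\begin{align*}
\Level(a,b)&:=\exists q\,\big(S(a^+,q)\wedge L(b,q)\big),\\
\Name(a,b)&:=\big(a=\emptyset\wedge\mathrm{Empty}(b)\big)\vee\big(a\ne\emptyset\wedge\Level(a,b)\wedge J(a,b)\big).
\end{align*}
\begin{enumerate}
\item[(R1)] For all $a\not\subseteq a'$: $\exists q\,\big(S(a,q)\wedge\neg S(a',q)\big)$.
\item[(R2)] For all singletons $a,a'$: $\exists q\,\exists q'\big(S(a,q)\wedge S(a',q')\wedge(q<q'\leftrightarrow a\prec a')\big)$.
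\item[(R3)] For all singletons $a$: $\exists q\,\big(S(a,q)\wedge(L(w,q)\leftrightarrow a=\alpha_1^+)\big)$.
\item[(R4)] For all $a$: $\exists b\,\big(\Name(a,b)\wedge(D(w,b)\leftrightarrow a=\alpha_1^-)\big)$.
\item[(R5)] For all $a\ne\emptyset$ and all $a'$:
\[\exists b\,\exists b'\big(\Level(a,b)\wedge\Name(a^-,b')\wedge D(b,b')\wedge(J(a',b)\leftrightarrow a'=a)\big).\]
\item[(R6)] For all $a,a'$:
\[\exists b\,\exists b'\big(\Name(a,b)\wedge\Name(a',b')\wedge(b\sqsubseteq b'\leftrightarrow a\subseteq a')\wedge(b\lhd b'\leftrightarrow a\prec a')\big).\]
\item[(R7)] For each $j\le m$ separately, and for all $a$: $\exists b\,\big(\Name(a,b)\wedge(A_j(w,b)\leftrightarrow a=\alpha_j)\big)$.
\end{enumerate}
The abbreviations occur only positively, and definable terms such as $a^+$ can be introduced by existential variables. So these statements are rules. Each of them mentions at most one component of the address. Hence the number of universal variables needed for them and for their auxiliary rules does not depend on $m$, and we fix $m$ to be at least this number.

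We need one more sentence for the agents that are leaves. It says that for every such $x$ there are cells $b_0,b_1$ of $f(x)$, of which just $b_0$ is labelled $\mathrm{Empty}$, such that $\sqsubseteq$ and $\lhd$ make $(b_0,b_1)$ a copy of $(\emptyset,\{1\})$ in $\mP_0$ and the atoms $A_j(x,b_0)$ and $A_j(x,b_1)$ agree with the address label of $x$. Let $\varphi$ be the $\forall\exists^*$-sentence obtained by conjoining this sentence with the implementations of all the rules.

\begin{lemma}\label{lem:complete}
Every $\mT_h$ has an expansion satisfying $\varphi$.
\end{lemma}
\begin{proof}
Interpret $\sqsubseteq,\lhd$ and the $A_j$ so that all hubs are sound, and give the $R_\eta$ their intended meanings. For each hub $v$ that has tokens, number them $q_1,q_2,\dots$ and order them accordingly by $<$. For each agent $w$ of $v$ with address $\bar\alpha$, and each pair $a$ of cells of $w$, put
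\begin{align*}
S(a,q_i)&\iff i\in a, & L(w,q_i)&\iff i=\max\alpha_1,\\
J(a,b)&\iff b=v[a], & D(w,b)&\iff b=v[\alpha_1^-].
\end{align*}
Different agents are responsible for different tuples, so these definitions are consistent. Now $\Name(a,b)$ means $b=v[a]$, and all the rules hold. In (R5) we take $b=v[a]$ and $b'=v[a^-]$.
\end{proof}

In the next proof, the counting behind (R1) is the one that relates the chromatic numbers of a digraph and its arc graph \cite{harner}.

\begin{lemma}\label{lem:sound}
In every expansion of $\mT_h$ satisfying $\varphi$, all hubs are sound. If $h\ge1$ and one token of the root is deleted, then no expansion satisfies $\varphi$.
\end{lemma}
\begin{proof}
We show by induction on $g$ that the root $v$ of each copy of $\mT_g$ is sound. For $g=0$ this is ensured by the sentence for the leaves. Let $g\ge1$. The agents of $v$ are sound, so (R1)--(R7) hold at each of them.

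Fix an agent $w$, and for $a\in P_g$ let $s(a)$ be the set of tokens $q$ of $v$ with $S(a,q)$. By (R1), $s(a)\subseteq s(a')$ implies $a\subseteq a'$. Hence $s$ is injective. As there are exactly $2^g$ tokens, it is a bijection onto their power set. Its inverse preserves inclusion, and the two finite orders have equally many comparable pairs, so $s$ is an order isomorphism. We can thus list the tokens as $q_1,\dots,q_{2^g}$ with $s(\{i\})=\{q_i\}$. By (R2), $q_i<q_j$ holds exactly when $i<j$. The list is therefore the same for all agents of $v$.

By (R3) at the cell $v[a]$, the atom $L(v[a],q_i)$ holds exactly when $i=\max a$. Consequently, at every agent and for $a\ne\emptyset$,
\begin{equation}\label{eq:level}
\Level(a,v[a'])\iff\max a=\max a'.
\end{equation}

We claim that at every agent $\Name(a,b)$ holds exactly when $b=v[a]$. We prove this for all agents simultaneously, by induction on $\max a$. The case $a=\emptyset$ is immediate. Let $i\ge1$, and assume the claim for all sets with maximum less than $i$. Then (R4) at the cell $v[a']$ gives
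\begin{equation}\label{eq:down}
D(v[a'],v[a])\iff a=(a')^-\qquad\text{whenever }\max a<i.
\end{equation}
Now let $\max a=i$, and consider (R5) at any agent. Its witness $b'$ must be $v[a^-]$. By \eqref{eq:level} and \eqref{eq:down}, its witness $b$ is the cell of a set whose maximum is $i$ and whose other members form $a^-$. So $b=v[a]$, and therefore $J(a',v[a])$ holds exactly when $a'=a$. This is true for all $a$ with maximum $i$, and together with \eqref{eq:level} it proves the claim for these sets.

By the claim, (R6) and (R7) state that $v$ is sound. This completes the induction.

If a token of the root is deleted, the induction still shows that the agents of the root are sound. Then (R1) gives an injection from $P_h$ into the power set of a set of size $2^h-1$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $h\ge1$, choose in $\cC$ an $r$-subdivision of the tree underlying $\mT_h$. Let a binary relation direct its edges towards the root, with a loop at the root. Keep the old labels and give the subdividing vertices a new label. Call the resulting structure $\mA_h$.

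For old vertices $x,y$, the equation $f(x)=y$ holds if and only if there is a directed walk of length between $1$ and $r$ from $x$ to $y$ whose inner vertices are new. This condition is existential. Relativize $\varphi$ to the old vertices and name each term $f(t)$ by a further existential variable. We obtain a relational $\forall\exists^*$-sentence. Let $\Phi$ be the result of quantifying all its relations other than the input relations.

By Lemma~\ref{lem:complete}, $\mA_h\models\Phi$. Among the paths from the root to its tokens, at least $2^h/r$ have the same length. Let $\mA_h'$ be obtained by deleting one of these paths, except for the root. This structure is still over $\cC$, and $\mA_h'\not\models\Phi$ by Lemma~\ref{lem:sound}. On the other hand, fix a quantifier rank. By the standard game argument for MSO (see \cite{libkin}), once sufficiently many copies of a given labelled path are attached to a vertex, adding another copy does not change the MSO sentences of that rank which the structure satisfies. The number of copies needed does not depend on the rest of the structure. Only $r$ kinds of paths are involved here, so every MSO sentence has the same truth value in $\mA_h$ and $\mA_h'$ for large $h$.

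For the last assertion we take $r=1$ and reduce from $3$-colourability. Given a graph with $n\ge2$ vertices, choose the least $h$ with $|P_h|\ge n$, and identify the vertices with members of $P_h$. Then $|P_h|\le n^2$. If $s_h$ is the size of $\mT_h$, then $s_h=1+2^h+2^{m2^h}s_{h-1}$, so $s_h=2^{O(2^h)}$ is polynomial in $n$. Give a new label to those agents of the root for which $\alpha_1\alpha_2$ is an edge. Add to $\varphi$ that three new quantified unary relations partition the domain, and that every $x$ with the new label has sibling cells $b_1,b_2$ in different parts such that $A_1(x,b_1)$ and $A_2(x,b_2)$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the labelled tree has an expansion satisfying this sentence if and only if the graph is $3$-colourable. The function $f$ is eliminated as before.
\end{proof}

\section{Consequences}\label{sec:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
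Every finite forest is a subgraph of some $T_{d,k}$. So if $\cC$ is closed under topological minors and omits a tree, its members contain no subdivision of some $T_{d,k}$, and Theorem~\ref{thm:main} applies. If $\cC$ omits no tree, Theorem~\ref{thm:lower} applies. This proves the first assertion. The second follows from the theorem of Robertson and Seymour \cite{rs} that a minor-closed class has bounded pathwidth if and only if it omits a tree.

For the third, note that a forest of the stated form is a subgraph of each of its subdivisions. Forbidding it therefore excludes all subdivisions of some $T_{d,k}$. If no forbidden subgraph has this form, let $r$ exceed the number of vertices of each of them. Replacing every edge of a tree by a path of length exactly $r$ then always gives a member of $\cC$, and Theorem~\ref{thm:lower} applies.
\end{proof}

The conclusion of Theorem~\ref{thm:colours} does not mention the Gaifman graph, and for this reason it transfers to dense structures. A class of finite $\tau$-structures is \emph{interpretable} in $\cC$ if there are first-order formulas $\delta(x)$ and $\xi_R(\bar x)$, $R\in\tau$, which define the domain and the relations of each of its members in some graph from $\cC$ expanded by unary predicates. For example, every class of bounded shrubdepth is interpretable in a class of trees of bounded depth.

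\begin{corollary}
The conclusion of Theorem~\ref{thm:main} holds on every class of finite structures that is interpretable in a class of finite graphs of bounded tree rank.
\end{corollary}
\begin{proof}
Classes of bounded tree rank have bounded expansion \cite[Proposition~7.2]{treerank}. We use the following form of quantifier elimination \cite{dkt,pst}. For a class of finite graphs with unary predicates that has bounded expansion, and a first-order formula $\xi$, there is an existential formula $\xi'$ over a larger relational vocabulary such that each graph in the class has an expansion with the same Gaifman graph in which $\xi$ and $\xi'$ are equivalent.

Apply this to every $\xi_R$ and $\neg\xi_R$, and name the set defined by $\delta$ with a unary predicate. Put the matrix of $\varphi$ in negation normal form, relativize $\varphi$ to that predicate, and replace the $\tau$-literals by the existential formulas. The result is equivalent to an Ackermann sentence, to which we apply Theorem~\ref{thm:colours}. Restricting an $N$-coloured expansion to the interpreted domain gives an $N$-coloured expansion of the interpreted structure satisfying $\varphi$. Lemma~\ref{lem:monadic} completes the proof.
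\end{proof}

Next we answer the question about infinite words. We represent an $\omega$-word on $\mathbb N$ by the successor relation, a predicate for the first position and predicates for the letters. A \emph{co-B\"uchi automaton} is a nondeterministic finite automaton which accepts if it has a run that stays in final states from some point on.

\begin{corollary}
The languages of $\omega$-words with successor that are definable in $\Ack$ are exactly those accepted by co-B\"uchi automata. In particular, they are $\omega$-regular.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, such a language is a projection of a language defined by a first-order sentence with successor. The truth of that sentence depends only on a bounded prefix of the word and on the numbers of occurrences, counted up to a threshold, of the factors of bounded length \cite{thomas}. A finite automaton can maintain these data, and they eventually stabilize. This gives a co-B\"uchi automaton, and such automata are closed under projection.

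Conversely, quantify unary predicates describing a run, a set $X$ and an element $z\in X$. Then say that every $x$ has a successor $y$ such that the run is correct at $x$ and $y$ and, if $x\in X$, then $y\in X$ and the state at $x$ is final.
\end{proof}

Finally we return to Shelah's class, which consists of the $\exists^*\forall\exists^*$-sentences with equality, arbitrary relations and one unary function $f$.

\begin{corollary}\label{cor:shelah}
The following problem is decidable. We are given a finite tree $T$, a sentence $\varphi$ of Shelah's class, and an MSO sentence $\theta$ about $f$ and unary predicates. Does $\varphi\wedge\theta$ have a finite or countably infinite model in which the undirected graph of $f$ contains no subdivision of $T$?
\end{corollary}
\begin{proof}
Replace $f$ by its graph, using additional existential variables, and let $\sigma$ consist of the non-unary relation symbols of the original sentence. Compute $d,k$ such that $T$ is a subgraph of $T_{d,k}$. By Theorem~\ref{thm:colours} and Lemma~\ref{lem:monadic}, we can compute a monadic sentence equivalent to $\exists\sigma\,\varphi$ on the structures in question. The absence of a subdivision of $T$ is expressible in MSO. It remains to apply Rabin's theorem that the MSO theory of one unary function on countable domains is decidable \cite{rabin}.
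\end{proof}

For instance, taking $T$ to be a star, we may add to a sentence of Shelah's class the requirement that $f$ is a permutation, or that it is the successor function of the natural numbers.

\section{Conclusions}

We have shown that, on classes of bounded tree rank, the relations quantified in front of an Ackermann sentence can always be chosen to depend on boundedly many colours. For classes of finite graphs closed under topological minors, or defined by finitely many forbidden subgraphs, this accounts for all cases in which $\Ack$ can be translated into MSO.

Several questions remain. For arbitrary subgraph-closed classes our two theorems leave a gap. It consists of the classes which, for each $r$, omit all $r$-subdivisions of some tree, but only of trees whose depth grows with $r$. Our proof also does not cover words with a built-in linear order, whose Gaifman graphs are cliques. Lastly, we have made no attempt to economize on variables in Theorem~\ref{thm:lower}, and we do not know the least $n$ for which $\ESO(\forall\exists^n)$ goes beyond MSO on trees.

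\end{document}
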